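# Joint Caching and Scheduling of Multiview Video: The Approximation Threshold Is $1-1/e$ under the Exponential Distortion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive multiview video can be served from small cell caches, provided that storage and transmission capacity are allocated together. Bourtsoulatze and Gündüz formulated this task as the maximization of the expected distortion reduction under a $d$-dimensional knapsack constraint, and stated a greedy guarantee of $\frac12(1-e^{-1})$. We determine the approximability of their problem. For their exponential distortion model and every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with ratio $1-(1-1/\Delta)^{\Delta}-\varepsilon>1-e^{-1}-\varepsilon$, where $\Delta$ is the largest number of base stations covering a user. Segment sizes and capacities are arbitrary, and no capacity is exceeded. Every constant ratio above $1-e^{-1}$ is NP-hard to achieve. We then allow each user an arbitrary monotone submodular utility in each time slot. In this setting, randomized algorithms achieve $1-e^{-1}-\varepsilon$ if the segment sizes are within a constant factor of each other, and $0.468$ for arbitrary sizes. We also show that the earlier greedy guarantee is incorrect, already for $d=2$.

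## I. Introduction

In interactive multiview video streaming (IMVS), a user moves between viewpoints while the video plays. Viewpoints that are not transmitted are synthesized from those that are, so the benefit of one view depends on which others arrive. When the views come from several cache-equipped base stations (BSs), this dependence couples the caching and scheduling decisions of all the stations.

Bourtsoulatze and Gündüz [1] introduced the resulting *joint caching and scheduling* (JCS) problem. They expressed it as monotone submodular maximization under $d$ knapsack constraints. Their main theorem asserts that the better of two greedy algorithms has ratio $\frac12(1-e^{-1})\approx0.316$ for every $d$, and they apply it to JCS. In this application, $d$ grows with the numbers of stations, views and segments.

General results on knapsack constraints do not settle JCS. For $d=1$, the ratio $1-e^{-1}$ is achievable [2], and the exact ratio of the two greedy algorithms combined is about $0.429$ [3]. Kulik, Shachnai and Tamir [4] obtain $1-e^{-1}-\varepsilon$, but their running time is polynomial only for fixed $d$. When $d$ is part of the input, the general problem contains maximum independent set (see [5]). Rounding methods for column-sparse constraints [6] apply to the exponentially large ground set of [1], but give a much smaller constant.

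The closest results on caching concern additive rewards. Shanmugam *et al.* [7] obtain $1-(1-1/\Delta)^\Delta$ for cache hits with equal file sizes and no bandwidth limits. Fleischer, Goemans, Mirrokni and Sviridenko [8] obtain $1-e^{-1}-\varepsilon$ with both storage and bandwidth limits, when the rewards of different requests add up. In IMVS, the views sent to one user are partial substitutes, so the rewards are not additive even at a single station.

In this paper, we prove the following results for every fixed $\varepsilon>0$.

1. For the model of [1], the ratio $1-(1-1/\Delta)^\Delta-\varepsilon$ is achievable in deterministic polynomial time (Theorem 1). Up to $\varepsilon$, this at least doubles the ratio stated in [1]. No constant above $1-e^{-1}$ is achievable on all instances unless P = NP (Proposition 1).
2. For arbitrary monotone submodular utilities of each user in each slot, the ratio $1-e^{-1}-\varepsilon$ is achievable in expectation if the ratio of segment sizes is bounded. For arbitrary sizes we obtain $0.468$ (Theorem 2).
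3. The greedy algorithms of [1] have no positive worst-case ratio for $d=2$. With the weights used in [1], they have none for JCS either (Proposition 2).

We follow [8] in mixing feasible configurations of single stations and rounding independently across stations. For general utilities, we also use the continuous greedy method [9] and the correlation argument behind contention resolution schemes [10]. There are two main new ingredients. The first is a proof that, under the exponential model, logarithmically many camera views per slot suffice for the whole network. The second is a rounding scheme that respects storage and bandwidth together, even when a single cached view can use all the bandwidth of a station.

## II. System Model

We use the model of [1]. There are $V_p\ge3$ cameras at positions $0,1,\dots,M$, where $M=V_p-1$. Views $0$ and $M$ always reach every user and are not charged to the capacities below. The remaining camera views form the set $\mathcal Z=\{1,\dots,M-1\}$. Each view has $T$ segments. Segment $t$ has size $b^t>0$ and is sent in slot $t$.

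There are $U$ users and $N+1$ stations. BS $n$ covers the user set $\mathcal U_n$ and has cache size $C_n$. BS $0$ is the macro station, with $C_0=\infty$. If BS $n$ has transmission capacity $R_n$ and the video rate is $\nu$, it can usefully send at most $m_n=\min\{\lfloor R_n/\nu\rfloor,UM\}$ segments per slot. Let $\Delta$ be the largest number of BSs covering a user, and put
$$\rho_\Delta=1-(1-1/\Delta)^\Delta .$$

Let $\mathcal V\subset(0,M)$ be the finite list of interior viewpoints, real or virtual. Viewpoint $v$ has popularity $p^{v,t}\ge0$ in slot $t$. As in [1], this is the same for all users. The *exponential distortion model* is
$$d_v(l,r)=\gamma\, e^{\alpha_v(r-l)}\left(e^{\beta_v\min\{v-l,\,r-v\}}-1\right),\qquad l<v<r, \tag{1}$$
with $\gamma,\alpha_v,\beta_v\ge0$. We put $d_v(l,r)=0$ if $l\ge v$ or $r\le v$.

A user who receives $S\subseteq\mathcal Z$ reconstructs $v$ from the nearest elements $l\le v\le r$ of $S\cup\{0,M\}$. The distortion reduction at $v$ and its expectation in slot $t$ are
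$$g_v(S)=d_v(0,M)-d_v(l,r),\qquad f_t(S)=\sum_{v\in\mathcal V}p^{v,t}g_v(S). \tag{2}$$

The values $d_v(l,r)$ are taken as given. Running times count arithmetic operations and utility evaluations.

## III. Joint Caching and Scheduling Problem

### A. Problem formulation

A *delivery* is a triple $(u,z,t)$, meaning that user $u$ receives view $z\in\mathcal Z$ in slot $t$.

**Definition 1.** A *plan* of BS $n$ in slot $t$ is a pair $(k,P)$. Here $k\le\min\{m_n,M-1\}$ is a nonnegative integer, and $P$ is a set of at most $m_n$ deliveries in slot $t$, to users in $\mathcal U_n$, involving at most $k$ views. A *configuration* of BS $n$ consists of one plan $(k_t,P_t)$ for each slot, with $\sum_t k_tb^t\le C_n$. A *policy* consists of one configuration for each BS.

There is no benefit in caching a segment that is never sent, so these are the feasible policies of [1]. For a set $P$ of deliveries, let $P_{u,t}$ be the set of views that $u$ receives in slot $t$. The value of a policy with delivery set $P$ is
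$$F(P)=\sum_{u,t}f_{u,t}(P_{u,t}). \tag{3}$$
We write $\mathrm{OPT}$ for the maximum value.

In the exponential model, $f_{u,t}=f_t$. We also consider *general utilities*, where each $f_{u,t}$ is any monotone submodular function with $f_{u,t}(\emptyset)=0$, given by a value oracle.

In [1], the reduction is measured from a level $D_{\max}\ge\max_v d_v(0,M)$ and averaged over users and slots. This adds a nonnegative constant to (3) and rescales it. Our approximation guarantees therefore hold under that convention too.

### B. Complexity

We use the following theorem of Khot, Lipton, Markakis and Mehta [11]; see also [12, Sec. 2.1]. Given finite sets $A_1,\dots,A_N$ and an integer $T$, consider partitioning the sets into $T$ groups so as to maximize the sum of the sizes of the $T$ unions. This is welfare maximization with identical coverage valuations. It is NP-hard to approximate within $1-e^{-1}+\varepsilon$, for every $\varepsilon>0$.

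**Proposition 1.** *For every $\varepsilon>0$, it is NP-hard to approximate JCS within $1-e^{-1}+\varepsilon$, even in the exponential model with three cameras and equal segment sizes.*

*Proof.* Take $M=2$ and $d_1(0,2)=1$, and put all popularity on view $1$. Set $b^t=1$ and $m_0=0$. For $n\ge1$, set $\mathcal U_n=A_n$, $C_n=1$ and $m_n=|A_n|$. Each small cell selects one slot and can serve all its users in that slot. Thus (3) is the objective of the partition problem. ∎

## IV. Expected Distortion Reduction Maximization

### A. Equivalent problem formulation

We first show that (2) is a weighted coverage function of intervals. For integers $0\le i<j\le M$, define
$$w_v(i,j)=d_v(i,j)-d_v(i+1,j)-d_v(i,j-1)+d_v(i+1,j-1).$$
This vanishes unless $i<v<j$. Below, $(i,j)$ also denotes an open interval.

**Lemma 1.** *The weights $w_v(i,j)$ are nonnegative, their sum is $d_v(0,M)$, and*
$$g_v(S)=\sum_{i<j}w_v(i,j)\,\mathbb 1\{S\cap(i,j)\ne\emptyset\}.$$

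*Proof.* For all $i$ and $j$,
$$d_v(i,j)=\gamma\int_0^\infty\beta_ve^{\beta_vs}\left[e^{\alpha_v(v-i)}\mathbb 1\{v-i>s\}\right]\left[e^{\alpha_v(j-v)}\mathbb 1\{j-v>s\}\right]ds .$$
The first bracket is non-increasing in $i$, and the second is non-decreasing in $j$. The mixed difference of their product is thus a product of two nonnegative differences. Hence $w_v\ge0$.

Telescoping gives $d_v(l,r)=\sum_{l\le i<v<j\le r}w_v(i,j)$. Let $l,r$ be the reference views determined by $S$, and let $i<v<j$. Then $l\le i$ and $j\le r$ hold exactly when $S\cap(i,j)=\emptyset$. Subtracting from $d_v(0,M)$ proves the formula. ∎

### B. Reducing the number of views

Enumerating the view sets that a station may cache takes time exponential in $V_p$. The next lemma removes this obstacle.

**Lemma 2.** *In the exponential model, for $0<\delta<1$, one can compute in polynomial time sets $G_t\subseteq\mathcal Z$ of size $O(\delta^{-1}\log V_p)$ with the following property. Some policy that uses only views of $G_t$ in each slot $t$ has value at least $(1-17\delta)\mathrm{OPT}$.*

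*Proof.* For $M<4$, take $G_t=\mathcal Z$. Assume $M\ge4$, ignore viewpoints with $d_v(0,M)=0$, and fix $t$.

*1) Construction.* Call $v$ *central* if $M/4<v<3M/4$. Define
$$w^c(i,j)=\sum_{v\text{ central}}p^{v,t}w_v(i,j),\qquad W_t=\sum_{i,j}w^c(i,j),\qquad \Lambda(z)=\sum_{i<z}\sum_jw^c(i,j).$$
Among the integers $1\le z<M/2$, put the following into $G_t$:

- those of the form $\lceil(1+\delta)^k\rceil$ with $k\ge0$ an integer;
- if $W_t>0$, the smallest $z$ attaining each value of $\lfloor\Lambda(z)/(\delta W_t)\rfloor$.

For $1\le z<M/2$, let $\phi(z)$ be the largest selected integer not exceeding $z$. Use the mirror image of this construction for $z>M/2$. If $M$ is even, add $M/2$ to $G_t$ and let $\phi$ fix it. Also let $\phi$ fix $0$ and $M$. The size bound is immediate, and
$$\begin{aligned}(1-\delta)z&\le\phi(z)\le z &&(z\le M/2),\\ (1-\delta)(M-z)&\le M-\phi(z)\le M-z&&(z\ge M/2).\end{aligned} \tag{4}$$

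For $z<M/2$, an interval $(i,j)$ containing $z$ but not $\phi(z)$ satisfies $\phi(z)\le i<z$. By construction, $\Lambda(z)-\Lambda(\phi(z))\le\delta W_t$. By symmetry, every $z\in\mathcal Z$ therefore satisfies
$$\sum_{(i,j):\ z\in(i,j),\ \phi(z)\notin(i,j)}w^c(i,j)\le\delta W_t. \tag{5}$$

*2) One viewpoint.* Let $S\subseteq\mathcal Z$. Let $z^-$ be its largest element below $M/2$ and $z^+$ its smallest element above $M/2$, omitting either if it does not exist. Put $S'=\phi(S)\cup\{z^-,z^+\}$ if $v$ is central, and $S'=\phi(S)$ otherwise. We claim that
$$g_v(S')\ge(1-\delta)g_v(S). \tag{6}$$

By symmetry, assume $v\le M/2$. Let $l,r$ be the reference views for $S$, and put $x=l+M-r$ and $s=\max\{l,2v-r\}\in[0,v]$. By (1),
$$\frac{g_v(S)}{d_v(0,M)}=h(x,s):=\chi(x)+\psi(s)-\chi(x)\psi(s),$$
where
$$\chi(x)=1-e^{-\alpha_vx},\qquad \psi(s)=1-\frac{e^{\beta_v(v-s)}-1}{e^{\beta_vv}-1}.$$
Both $\chi$ and $\psi$ are concave and non-decreasing, take values in $[0,1]$, and vanish at $0$. Also $\psi(v)=1$. Hence $h$ is non-decreasing in each argument, and
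$$h(cx,cs)\ge c\,h(x,s)\quad(0\le c\le1),\qquad h(x,s)\ge\psi(s)\ge s/v. \tag{7}$$

Use primes for the quantities associated with $S'$. We always have $l'\ge\phi(l)\ge(1-\delta)l$. There are three cases.

- *Case (i): $r\le M/2$ and $\phi(r)<v$.* Then $s'\ge l'\ge\phi(r)\ge(1-\delta)v$. So $h(x',s')\ge1-\delta$, which gives (6).
- *Case (ii): $M/2<r<M$ and $v\le M/4$.* Then $2v-r<0$, so $s=l$ and $s'\ge(1-\delta)s$. Also $r'\le\phi(r)$, so (4) gives $x'\ge(1-\delta)x$.
- *Case (iii): all other situations.* Either $r=M$, or $v\le\phi(r)\le r$, or $v$ is central and $r=z^+\in S'$. In each situation $r'\le r$. Again $s'\ge(1-\delta)s$ and $x'\ge(1-\delta)x$.

In the last two cases, (6) follows from (7).

*3) One user.* Sum (6) with the weights $p^{v,t}$. By Lemma 1 and (5), passing from $S'$ to $\phi(S)$ at the central viewpoints costs at most $2\delta W_t$. Thus
$$f_t(\phi(S))\ge(1-\delta)f_t(S)-2\delta W_t\,\mathbb 1\{S\ne\emptyset\}. \tag{8}$$

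*4) The network.* Applying any map $\mathcal Z\to\mathcal Z$ to all the views used in a slot preserves feasibility. It increases neither the number of views nor the number of deliveries in any plan.

Let $z_1=\lfloor M/4\rfloor\ge M/8$. For a central $v\le M/2$, (7) gives $g_v(\{z_1\})\ge d_v(0,M)/4$. The view $M-z_1$ does the same for a central $v\ge M/2$. Hence one of these two views, say $z_t^*$, has $f_t(\{z_t^*\})\ge W_t/8$.

Fix an optimal policy. Let $U_t$ be the number of users to whom it delivers something in slot $t$. Mapping every view in slot $t$ to $z_t^*$, for all $t$, shows that $\sum_tU_tW_t\le8\,\mathrm{OPT}$. Applying the map $\phi$ of each slot instead gives, by (8), a policy of value at least
$$(1-\delta)\mathrm{OPT}-2\delta\sum_tU_tW_t\ge(1-17\delta)\mathrm{OPT}.\qquad∎$$

### C. Approximation algorithms

We need two subroutines for a single station.

**Lemma 3.** *Fix a BS $n$ and an objective of the form (3).*

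*(a) For a slot $t$ and $X\subseteq\mathcal Z$, a best set of at most $m_n$ deliveries using only views in $X$ can be found in time $2^{|X|}$ times a polynomial.*

*(b) Suppose that each slot has an explicit list of plans with nonnegative scores, including the empty plan. A configuration whose total score is at least $1-\delta$ times the best obtainable from these lists can be found in time polynomial in the input and $1/\delta$.*

*Proof.* (a) For each user and each $j$, find a best $j$-element subset of $X$ by enumeration. Combine the users by dynamic programming over the number of deliveries, which is at most $UM$.

(b) This is the multiple-choice knapsack problem with sizes $kb^t$. It has a deterministic fully polynomial approximation scheme [13]. ∎

Call a configuration or policy *restricted* if it uses only the sets $G_t$ of Lemma 2. A *target* is a triple $a=(u,t,(i,j))$, with weight $w_a=\sum_vp^{v,t}w_v(i,j)$. A configuration *hits* $a$ if it sends $u$ a view in $(i,j)$ in slot $t$. By Lemma 1, the value of a policy is the total weight of the targets it hits.

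For a policy $\mathbf c$, let $s_a(\mathbf c)\le\Delta$ be the number of BSs that hit $a$. For vectors $x$ with entries in $[0,\Delta]$, define the concave non-decreasing function
$$\Phi(x)=\sum_aw_a\theta(x_a),\qquad\theta(y)=1-(1-y/\Delta)^\Delta .$$
We maximize $\Phi$ by the Frank–Wolfe method [14].

**Algorithm 1.**

1. Set $\delta=\varepsilon/20$ and $\tau=\delta/\Delta^2$. Compute the sets $G_t$. Start with $x=0$, and give each BS the distribution concentrated on its empty configuration.
2. Repeat $\lceil\tau^{-1}\ln(1/\delta)\rceil$ times:
   - Give target $a$ the weight $w_a\theta'(x_a)$. For each BS $n$, find a restricted configuration $c_n$ that hits at least $1-\delta$ times the largest possible weight.
   - Replace $x$ by $(1-\tau)x+\tau s(\mathbf c)$. Multiply the distribution of BS $n$ by $1-\tau$, and add mass $\tau$ at $c_n$.
3. Draw the configurations independently from these distributions, and derandomize the draw by conditional expectations.

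**Theorem 1.** *In the exponential model, for $0<\varepsilon<1$, Algorithm 1 is deterministic and returns a feasible policy of value at least*
$$\left(1-(1-1/\Delta)^\Delta-\varepsilon\right)\mathrm{OPT}.$$
*Its running time is $\min\{3^{V_p},V_p^{O(1/\varepsilon)}\}$ times a polynomial in the input size and $1/\varepsilon$.*

*Proof.* Step 2 is implemented by applying Lemma 3(a) to every $X\subseteq G_t$ with $|X|\le m_n$, followed by Lemma 3(b). Since $\sum_{X\subseteq G_t}2^{|X|}=3^{|G_t|}$, the running time follows.

Let $\mathbf c^*$ be a best restricted policy, with value $O$, and let $s^*=s(\mathbf c^*)$. Since $\theta(1)=\rho_\Delta$, we have $\Phi(s^*)\ge\rho_\Delta O$. Consider one iteration and write $s=s(\mathbf c)$. The product $\langle\nabla\Phi(x),s\rangle$ is the sum over the BSs of the weights hit in Step 2. By the choice of $\mathbf c$ and concavity,
$$\langle\nabla\Phi(x),s-x\rangle\ge\langle\nabla\Phi(x),(1-\delta)s^*-x\rangle\ge\Phi((1-\delta)s^*)-\Phi(x)\ge(1-\delta)\rho_\Delta O-\Phi(x).$$

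Every restricted policy satisfies $\sum_aw_as_a\le\Delta O$, and so does the convex combination $x$. Therefore
$$\sum_aw_a(s_a-x_a)^2\le\Delta\sum_aw_a(s_a+x_a)\le2\Delta^2O.$$
As $|\theta''|\le1$ on $[0,\Delta]$, Taylor's theorem gives
$$\Phi(x+\tau(s-x))\ge\Phi(x)+\tau\langle\nabla\Phi(x),s-x\rangle-\tau^2\Delta^2O\ge(1-\tau)\Phi(x)+\tau(\rho_\Delta-2\delta)O.$$
At the end of Step 2, it follows that $\Phi(x)\ge(1-\delta)(\rho_\Delta-2\delta)O\ge(\rho_\Delta-3\delta)O$.

Let $q_{n,a}$ be the probability that BS $n$ hits $a$. Then $\sum_nq_{n,a}=x_a$, with at most $\Delta$ nonzero terms. By the arithmetic–geometric mean inequality, the independent draw has expected value
$$\sum_aw_a\Big(1-\prod_n(1-q_{n,a})\Big)\ge\Phi(x).$$
The left side is computable, and each distribution has polynomial support. We can thus fix the configurations one at a time without decreasing it. By Lemma 2, the resulting value is at least $(\rho_\Delta-3\delta)(1-17\delta)\mathrm{OPT}\ge(\rho_\Delta-\varepsilon)\mathrm{OPT}$. ∎

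**Corollary 1.** *In the exponential model, suppose that $V_p$ is at most logarithmic in the input size. Then the ratio $1-e^{-1}$, with no $\varepsilon$ loss, is achievable in deterministic polynomial time, even with user-dependent popularities.*

*Proof.* Take $G_t=\mathcal Z$. Common popularities were used only in Lemma 2. Since $\rho_\Delta\ge1-e^{-1-1/(2\Delta)}\ge1-e^{-1}+1/(4e\Delta)$, it suffices to take $\varepsilon=1/(11\Delta)$. ∎

For other measures of quality, Lemmas 1 and 2 may both fail. The following theorem, proved in the appendices, uses neither. Let $\kappa=\max_tb^t/\min_tb^t$.

**Theorem 2.** *For general utilities and every fixed $\varepsilon>0$, there are randomized algorithms that always return a feasible policy and have the following guarantees.*

*(a) The expected value is at least $(1-e^{-1}-\varepsilon)\mathrm{OPT}$, and the time is polynomial whenever $\kappa$ is bounded by a constant.*

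*(b) The expected value is at least $(1-e^{-(1-1/e)}-\varepsilon)\mathrm{OPT}$, and the time is polynomial for arbitrary segment sizes. Here $1-e^{-(1-1/e)}>0.468$.*

The instances of Proposition 1 have $\kappa=1$, so the constant in (a) is optimal unless P = NP.

## V. Performance Comparison

We compare these guarantees with the worst case of the algorithms in [1]. The uniform cost (UC) greedy algorithm ranks elements by marginal gain. The weighted cost-benefit (WCB) greedy algorithm multiplies the gain of an element by $\sum_i\lambda_i/h_i$. Here the $h_i$ are the costs of the element, and the weights $\lambda_i\ge0$ sum to one. Both algorithms skip elements that do not fit. In JCS, the multiplier for caching a segment of slot $t$ and sending it to $j$ users is $\lambda_1/b^t+\lambda_2/(j\nu)+\lambda_3$.

**Proposition 2.** *The better of UC and WCB has no positive constant approximation ratio in either of the following settings:*

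*(a) additive objectives with two knapsack constraints, for any weights;*

*(b) JCS in the exponential model, for any fixed weights with $\lambda_1<1$, including the weights $(0.2,0.5,0.3)$ used in [1].*

*Proof.* Let $K$ be a large integer.

(a) Both budgets are $1$. There are $K$ elements of value $1$ and cost $(1/K,1/K)$. Two further elements have value $2$ and costs $(1,1/K)$ and $(1/K,1)$. The WCB scores of these two average $K+1$, whereas all other scores equal $K$. Both algorithms therefore start with an element of value $2$, after which nothing fits. The optimum is $K$.

(b) Take $M=2$, $d_1(0,2)=1$, one user and one small cell, with $m_0=0$, $m_1=1$ and $C_1=Kb$. One slot has size $Kb$ and popularity $1$ on the middle view. Another $K$ slots have size $b$ and popularity $1-1/K$ on that view, with the rest on view $0$. As $b$ grows, all WCB multipliers tend to $\lambda_2/\nu+\lambda_3>0$. For large $b$, both algorithms therefore fill the cache with the large segment. They obtain $1$, while the optimum is $K-1$. If the reduction is measured from $D_{\max}=1$, these values become $2$ and $K$. ∎

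Part (a) contradicts Theorem 1 of [1]. Steps (e) and (f) of its proof decrease a factor that multiplies a nonpositive quantity, so those inequalities hold in the opposite direction. The proposition concerns the worst case only, and says nothing against the simulations in [1].

The following table summarizes our guarantees, up to $\varepsilon$.

| Utilities | Segment sizes | Ratio |
|---|---|---|
| Exponential model, $\Delta=2$ | arbitrary | $3/4$ |
| Exponential model, $\Delta=3$ | arbitrary | $19/27$ |
| Exponential model, any $\Delta$ | arbitrary | $1-e^{-1}$, optimal unless P = NP |
| General | bounded ratio | $1-e^{-1}$, optimal unless P = NP |
| General | arbitrary | $0.468$ |

## VI. Conclusions and Future Work

Under the exponential distortion model, the approximation threshold of joint caching and scheduling is $1-e^{-1}$, although the number of knapsack constraints is unbounded. The same threshold holds for general submodular utilities when the segment sizes are comparable. We have not determined the threshold for general utilities with arbitrary sizes. The exponents in Theorem 2 are also large, and reducing them is a natural next step.

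## Appendix A. Submodular Functions

Write $F(A\mid B)=F(A\cup B)-F(B)$. The following facts are standard.

**Lemma 4.** *Let $F$ be monotone and submodular, and consider a union of randomly drawn sets. Neither operation below decreases its expected value, provided that the draws concerned are independent of all the others.*

*(a) Replace a set $A$, drawn with probability $p$, by the parts $A_1,\dots,A_j$ of a partition of $A$, drawn independently with probability $p$ each.*

*(b) Replace independent draws of $A_1,\dots,A_j$, each with probability $p\le1/j$, by mutually exclusive draws with the same probabilities.*

*Proof.* Condition on the union $B$ of the other sets. In (a), the new expected gain is at least $p\sum_iF(A_i\mid B\cup A_1\cup\dots\cup A_{i-1})=pF(A\mid B)$. In (b), the old expected gain is at most $p\sum_iF(A_i\mid B)$, which is the new one. ∎

We also use Harris's inequality [15]. If $\xi$ is a vector of independent Bernoulli variables, $\pi$ is non-increasing and $\eta$ is non-decreasing, then $\mathbb E[\pi(\xi)\eta(\xi)]\le\mathbb E\pi(\xi)\,\mathbb E\eta(\xi)$.

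Finally, let $X$ be a sum of independent variables with values in $[0,a]$, and let $\mathbb EX\le y$. Then $\operatorname{Var}X\le ay$, so
$$\mathbb E(X-y)^+\le\sqrt{ay}. \tag{9}$$

## Appendix B. Algorithms for General Utilities

Fix $\delta\le1/25$ with $1/\delta$ an integer. A *bundle* of a plan is the nonempty set of all its deliveries of one view.

We will classify plans as *narrow* or *wide*. A narrow plan has one *atom*, namely its whole delivery set. The atoms of a wide plan are its bundles. The *score* of a configuration under an objective $\hat F$ is the sum of $\hat F(A)$ over its atoms $A$.

Given a list of $J$ configurations for each BS, let $Z$ be the union obtained by drawing each atom occurrence independently with probability $1/J$.

### A. The continuous greedy step

**Lemma 5.** *Fix any classification of plans, and let $1/2\le\mu\le1$. Suppose that, for every BS and every general-utility objective $\hat F$, a configuration with at least $\mu$ times the maximum score can be found in polynomial time, with any prescribed inverse-polynomial failure probability. Then lists of polynomial length $J$ can be found in randomized polynomial time such that*
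$$\mathbb EF(Z)\ge(1-e^{-\mu}-6\delta)\mathrm{OPT}.$$

*Proof.* A policy has at most $H=(N+1)TM$ atoms. Put $J=H/\delta$, and add one configuration to each list in each of $J$ rounds. Let $Z_i$ be the random union for the first $i$ rounds, and let $\Gamma_i=\mathbb EF(Z_i)$ for the lists chosen so far.

In round $i$, put $\omega(A)=\mathbb EF(A\mid Z_{i-1})$. Let $\hat F$ be the average of $F(\cdot\mid Z_{i-1})$ over $\sigma$ independent samples of $Z_{i-1}$. This is again a general-utility objective. Apply the assumed algorithm to $\hat F$ at every BS.

Every possible atom is feasible on its own, so its sampled marginal values lie in $[0,\mathrm{OPT}]$. There are at most $2^{UTM}$ sets of deliveries. By Hoeffding's inequality and a union bound, a polynomial $\sigma$ ensures that
$$|\hat F(A)-\omega(A)|\le\delta\,\mathrm{OPT}/H$$
for all possible atoms in all rounds, except with probability $\delta/2$. Allow another $\delta/2$ for failures of the assumed algorithm, and suppose that no failure occurs.

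By submodularity and monotonicity, the atoms of an optimal policy have total $\omega$-value at least $\mathrm{OPT}-\Gamma_{i-1}$. The chosen atoms therefore have total $\omega$-value at least
$$\mu(\mathrm{OPT}-\Gamma_{i-1})-2\delta\,\mathrm{OPT}\ge\mu\big((1-4\delta)\mathrm{OPT}-\Gamma_{i-1}\big).$$
Each of them is the only atom drawn from round $i$ with probability at least $J^{-1}(1-1/J)^H\ge(1-\delta)/J$. Hence
$$\Gamma_i-\Gamma_{i-1}\ge\frac{(1-\delta)\mu}{J}\big((1-4\delta)\mathrm{OPT}-\Gamma_{i-1}\big).$$
This gives $\Gamma_J\ge(1-e^{-(1-\delta)\mu})(1-4\delta)\mathrm{OPT}\ge(1-e^{-\mu}-5\delta)\mathrm{OPT}$. Failures cost at most another $\delta\,\mathrm{OPT}$ in expectation. ∎

### B. Rounding under both capacities

Call BS $n$ *large* if $C_n\ge\delta^{-6}\max_tb^t$. In the *standard classification*, a plan $(k,P)$ is wide exactly when its BS is large and $k>\delta^{-4}$.

The rounding distinguishes two kinds of slots. If a slot uses many views on average, we can afford the cache space to cut its bundles into small pieces, and its load then concentrates. If it uses few views, wide plans are rare and consume little bandwidth.

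**Lemma 6.** *Under the standard classification, any lists of $J$ configurations per BS can be rounded in polynomial time to a feasible policy of expected value at least $(1-5\delta)\mathbb EF(Z)$.*

*Proof.* Ignore stations with $m_n=0$.

*1) Drawing.* A BS that is not large uses one of its $J$ configurations, chosen uniformly at random. Now consider a large BS, and write $m=m_n$ and $C=C_n$. Let $\bar k_t$ be the average of $k$ over its $J$ plans in slot $t$. Then $\sum_t\bar k_tb^t\le C$.

- Call slot $t$ *busy* if $\bar k_t>\delta^{-3}$. Since $k\le m$ in every plan, $m>\delta^{-3}$. Cut every bundle of every plan into as few *pieces* as possible, each with at most $\lceil\delta^2m\rceil\le2\delta^2m$ deliveries. A plan $(k,P)$ gives at most $k+\delta^{-2}$ pieces.
- Otherwise, call the slot *quiet*. At most a fraction $\delta$ of its plans are wide. Its *pieces* are the bundles of those wide plans. In addition, choose one of the $J$ plans uniformly. If it is narrow, draw it as the *lead* of the slot. Otherwise the lead is empty.

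Draw each piece with probability $1/J$. All these choices are independent. The objective is a sum over slots, so Lemma 4 can be applied to each slot separately. It shows that the union $D$ of everything drawn satisfies
$$\mathbb EF(D)\ge\mathbb EF(Z). \tag{10}$$

At a large BS, charge cache space $b^t$ for each drawn piece and $kb^t$ for a lead $(k,P)$. Let $Y$ be the total charge. For finite $C$, this is a sum of independent variables in $[0,\delta^2C]$, one for each piece and one for each quiet slot. A quiet slot has expected charge at most $\bar k_tb^t$. A busy slot has expected charge at most $(\bar k_t+\delta^{-2})b^t\le(1+\delta)\bar k_tb^t$. Thus
$$\mathbb EY\le(1+\delta)C. \tag{11}$$

*2) Restoring feasibility.* At each large BS, apply both rules below to the original draw. Deliveries are counted with multiplicity, and an occurrence is kept only if both rules keep it.

*Bandwidth rule.* Let $L$ be the number of deliveries in the drawn pieces of a slot. Keep a uniformly random $\min\{L,m\}$ of them. From the lead $P$, if any, keep a uniformly random $\min\{|P|,(m-L)^+\}$ deliveries. At most $m$ deliveries remain. The probability that a given occurrence is discarded is at most
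$$\eta_1=\begin{cases}(L-m)^+/m&\text{in a piece},\\ L/m&\text{in the lead}.\end{cases}$$

*Cache rule.* If $Y>C$, arrange the drawn pieces and leads as consecutive arcs on a circle of circumference $Y$, with lengths equal to their charges. Discard all those that meet a uniformly placed arc of length $Y-C$. The remaining charge is at most $C$. The probability that a given occurrence is discarded is at most
$$\eta_2=\delta^2+(Y-C)^+/C.$$
For $C=\infty$, omit this rule and put $\eta_2=0$.

The resulting policy is always feasible.

*3) Discard probabilities.* Fix an occurrence $o$ of a delivery at a large BS $n$ in slot $t$. Condition on $o$ being drawn, on all draws at the other BSs, and on the choice that determines the lead of BS $n$ in slot $t$, if that slot is quiet. Let $\xi$ list the indicators of the pieces of this BS and slot that do not contain the occurrence $o$. They remain independent. Let $L'$ be the number of deliveries in the drawn pieces among them.

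In a quiet slot, $\mathbb EL'\le\delta m$. A piece has at most $m$ deliveries, so $\eta_1\le L'/m$ and $\mathbb E\eta_1\le\delta$. In a busy slot, $L\le2\delta^2m+L'$ and $\mathbb EL'\le m$. By (9),
$$\mathbb E\eta_1\le2\delta^2+\sqrt2\,\delta\le2\delta .$$

The conditioning fixes at most two summands of $Y$. Applying (9) and (11) to the others gives
$$\mathbb E\eta_2\le\delta^2+2\delta^2+\delta+\delta\sqrt{1+\delta}\le3\delta .$$
Thus the probability that $o$ is discarded, given $\xi$, is at most $\eta(\xi):=\mathbb E[\eta_1+\eta_2\mid\xi]$. This function is non-decreasing, and its mean is at most $5\delta$.

*4) Value.* Fix an order on all possible occurrences. For a drawn occurrence $o$, let $\pi_o$ be its marginal value with respect to all earlier drawn occurrences. Then
$$F(D)=\sum_{o\text{ drawn}}\pi_o,\qquad F(\text{kept deliveries})\ge\sum_{o\text{ kept}}\pi_o,$$
where the inequality follows from submodularity and monotonicity.

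The value $\pi_o$ depends only on draws in the slot of $o$. Under the conditioning of Step 3, it is therefore a non-increasing function of $\xi$ alone. Harris's inequality gives
$$\mathbb E[\pi_o\mathbb 1\{o\text{ discarded}\}]\le\mathbb E[\pi_o\eta(\xi)]\le5\delta\,\mathbb E\pi_o .$$
Remove the conditioning and sum over $o$. The expected loss is at most $5\delta\,\mathbb EF(D)$, and (10) completes the proof. ∎

## Appendix C. Approximation Ratio

*Proof of Theorem 2(a).* Use the standard classification. We show that, for each BS, each slot $t$ and each admissible $k$ with $kb^t\le C_n$, a plan of maximum score can be found exactly.

If the plan is narrow, then $k\le\kappa\delta^{-6}$. Indeed, at a large BS we have $k\le\delta^{-4}$, and at any other BS we have $k\le C_n/b^t<\kappa\delta^{-6}$. Enumerate all sets of at most $k$ views and apply Lemma 3(a).

If the plan is wide, its score is $\sum_{(u,z,t)\in P}\hat F(\{(u,z,t)\})$, because the deliveries of a bundle go to different users. For each view and each $j$, the best $j$ recipients are found by sorting. Combine the views by dynamic programming over the numbers of views and deliveries used.

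Lemma 3(b) now supplies the algorithm required by Lemma 5, with $\mu=1-\delta$. By Lemmas 5 and 6, the expected value is at least
$$(1-5\delta)\big(1-e^{-(1-\delta)}-6\delta\big)\mathrm{OPT}\ge(1-e^{-1}-12\delta)\mathrm{OPT}.$$
Choose $\delta\le\varepsilon/12$. The running time is $V_p^{O(\kappa\delta^{-6})}$ times a polynomial. ∎

*Proof of Theorem 2(b).* Classify every plan as narrow. For a fixed BS, slot and $k$, maximizing the score is a JCS instance with one active station, one slot, unit segment size and cache size $k$. This instance has $\kappa=1$. Part (a) therefore solves it within $1-e^{-1}-\delta$ in expectation, in polynomial time.

By Markov's inequality applied to the shortfall from the optimum, one run achieves the ratio $1-e^{-1}-2\delta$ with probability at least $\delta$. Taking the best of repeated runs makes the failure probability as small as required. Lemma 3(b) then satisfies the hypothesis of Lemma 5 with
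$$\mu=(1-\delta)(1-e^{-1}-2\delta)\ge1-e^{-1}-3\delta\ge\tfrac12 .$$

Let each BS independently use a uniformly random configuration from its list. This policy is feasible. By Lemma 4(b), applied slot by slot, its expected value is at least
$$\mathbb EF(Z)\ge\big(1-e^{-(1-1/e)}-9\delta\big)\mathrm{OPT}.$$
Choose $\delta\le\varepsilon/9$. ∎

## References

[1] E. Bourtsoulatze and D. Gündüz, "Cache-aided interactive multiview video streaming in small cell wireless networks," arXiv:1804.01035, 2018.

[2] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, vol. 32, 2004.

[3] K. Baliga, A. Xie, and A. Byju, "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$," arXiv:2611.13575, 2026.

[4] A. Kulik, H. Shachnai, and T. Tamir, "Approximations for monotone and nonmonotone submodular maximization with knapsack constraints," *Math. Oper. Res.*, vol. 38, 2013.

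[5] Y. Azar and I. Gamzu, "Efficient submodular function maximization under linear packing constraints," arXiv:1007.3604, 2010.

[6] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "On $k$-column sparse packing programs," in *Proc. IPCO*, 2010.

[7] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless video content delivery through distributed caching helpers," arXiv:1109.4179.

[8] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Math. Oper. Res.*, vol. 36, pp. 416–431, 2011.

[9] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, 2014.

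[11] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

[12] M. Kapralov, I. Post, and J. Vondrák, "Online submodular welfare maximization: Greedy is optimal," arXiv:1204.1025, 2012.

[13] E. L. Lawler, "Fast approximation algorithms for knapsack problems," *Math. Oper. Res.*, vol. 4, 1979.

[14] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
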